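# Nash formation control of first-order agents on vertex-transitive networks: a nonlocal equilibrium and its exact Denial-of-Service margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal formation control is commonly posed as a differential graphical game, whose coupled Hamilton–Jacobi–Bellman (HJB) equations are then approximated by functions of local errors. This paper solves these equations for first-order linear agents that pay for their own neighborhood error and input over an infinite horizon. On every connected undirected vertex-transitive network with uniform pinning, exactly one stabilizing linear Nash equilibrium respects the symmetry. Policy iteration converges to it from every stabilizing function of the Laplacian, without weak coupling. In this equilibrium every agent feeds back the state of every other agent, and the closed-loop decay rates are determined up to absolute constants. For integrators on tori of dimension at least two, with $N$ agents and pinning strength in $[N^{-2},1/2]$, the off-diagonal gains are comparable to those of the square root of the pinned Laplacian. When such a torus is large and weakly pinned, the best symmetric translation-invariant $r$-hop law has relative regret of order exactly $r^{-2}$. We also find the exact Denial-of-Service (DoS) length rate that the event-triggered equilibrium law tolerates, with no limit on attack frequency. Finally, a square-root law is proved for undirected networks without symmetry on which a random walk rarely returns.

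**Keywords:** multi-agent system · formation control · graphical game · policy iteration · DoS attacks

## 1 INTRODUCTION

In formation control of a multi-agent system (MAS), each follower tries to hold a prescribed position relative to its neighbors and a leader. If each follower also minimizes its own cost, the problem becomes a differential graphical game [1]. Zhang and Yang [2] used this game to design an event-triggered formation law under DoS attacks. Their design assumes that the coupled HJB equations have a solution $V_i(e_i)$ depending only on the local error. It yields sufficient bounds on the attack frequency and length rate.

The true solution of these equations is poorly understood. Classical existence results need a strongly stable plant or related norm conditions [3], and simultaneous policy iteration (PI) is proved to converge in [1] under weak coupling. References [4, 5] observed that a distributed Nash solution generally fails to exist, and changed the cost or the solution concept. This leaves open what the original equilibrium is and how far it is from being distributed.

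The closest results come from stochastic games. Lacker and Soret [6] solved a finite-horizon game with terminal cost on transitive graphs, and the idea of seeking the gain as a function of the Laplacian is taken from their work. Reference [7] added running costs on a finite horizon, under further conditions. Long-horizon results are known for one-directional or mean-field-like coupling [8, 9, 10]. In particular, the coefficients of a square root appear for the directed chain in [8], where an agent's motion never comes back to it. On an undirected graph it does come back, and each agent exploits its neighbors' reactions.

This paper treats the undirected infinite-horizon game for first-order linear agents, with no penalty on neighbors' inputs. The contributions are the following.

1. On connected vertex-transitive networks with uniform pinning, we prove existence of an equilibrium, uniqueness among stabilizing linear laws that respect the symmetry, and convergence of PI from stabilizing functions of the Laplacian (Theorem 1). The gain has no zero entry, and its size is determined up to absolute constants (Theorem 2).
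2. On the same networks, we find the exact tolerable DoS length rate under event-triggered sampling and Lipschitz perturbations (Theorem 3). For unstable linear agents it exceeds that of the cooperative optimum.
3. For integrators on large, weakly pinned tori of dimension at least two, the best symmetric translation-invariant $r$-hop law has relative regret of order $r^{-2}$ (Theorem 4).
4. Symmetry and uniform pinning are removed when a random walk on the network rarely returns. An equilibrium is then close to an explicit matrix square root (Theorem 5).

Section 2 states the problem. Section 3 constructs the equilibrium and analyzes it under attack. Section 4 treats approximate solutions, Section 5 gives examples, and Section 6 concludes.

## 2 PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Graph theory

The $N\ge2$ followers form a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_ja_{ij}$. The pinning weights $b_i\ge0$ are not all zero. Put
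$$W_{ij}=\frac{a_{ij}}{d_i+b_i},\qquad H=I-W .$$
The pinned Laplacian $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N<2$. We write $\langle y_l\rangle=\frac1N\sum_ly_l$, so that $\langle\lambda_l\rangle=1$. The $i$-th unit vector is $\delta_i$, and $x\vee y=\max(x,y)$. The symbol $\asymp$ denotes equality up to constant factors.

**Assumption 1.** A group of weight-preserving permutations acts transitively on the followers, and all $b_i$ are equal.

Under Assumption 1, $H$ is symmetric and has row sums $\lambda_1=b_i/(d_i+b_i)$. A matrix is called *homogeneous* if it commutes with the group. Such a matrix has constant diagonal, and every function of $H$ is homogeneous.

### 2.2 Problem formulation

Let $z_i=x_i-x_0-\iota_i\in\mathbb R^n$ be the deviation of follower $i$ from its place in the formation. We assume that the desired motion needs no input, and that
$$\dot z_i=az_i+u_i,\qquad a\in\mathbb R. \tag{1}$$
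The normalized neighborhood error and the performance index are
$$e_i=\sum_jH_{ij}z_j,\qquad J_i=\int_0^\infty\big(q\|e_i\|^2+\|u_i\|^2\big)\,dt,\qquad q>0 .$$
This is the linear part of the model in [2], with scalar matrices and $R_{ij}=0$. Rescaling time gives $q=1$. We consider laws that act in the same way on each coordinate, so we take $n=1$ except in Section 3.3.

**Definition 1.** A real gain $K$, giving $u=-Kz$, is *stabilizing* if $M=K-aI$ has its spectrum in $\operatorname{Re}s>0$. It is an *equilibrium* if, in addition, for every $i$ and $z(0)$ the choice $w=0$ minimizes $J_i$ among the inputs $u_i=-(Kz)_i+w$, $w\in L^2$, while the others keep $u_j=-(Kz)_j$.

These deviations are exactly the inputs for which $u_i$ and $z$ are square integrable.

### 2.3 DoS attack model

As in [2], all inputs vanish during an attack. Let $\alpha(t)=0$ under attack and $\alpha(t)=1$ otherwise, with $\alpha$ piecewise constant and right continuous. Fix $\kappa>0$.

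**Definition 2** [11]. An attack has *length rate* $T\in[0,1)$ if $\int_s^t(1-\alpha)\le\kappa+T(t-s)$ for all $0\le s\le t$.

No bound is placed on the attack frequency.

## 3 Optimal Controller Design

For a stabilizing gain, let $V_i(z)=z^TP_iz$ be the cost of agent $i$, and define
$$G_i(s)=[(sI+M)^{-1}]_{ii},\qquad F_i(s)=[H(sI+M)^{-1}]_{ii}.$$
The coupled HJB equations require $u_i=-\frac12\partial V_i/\partial z_i$, that is, $\delta_i^TK=\delta_i^TP_i$. The next lemma eliminates the matrices $P_i$.

**Lemma 1.** For every stabilizing $K$,
$$\delta_i^T(P_i-K)=\delta_i^T\big[HF_i(M)-(M^2-a^2I)G_i(M)\big]. \tag{2}$$
The gain is an equilibrium if and only if (2) vanishes for all $i$.

*Proof.* Differentiating $V_i$ along $\dot z=-Mz+\delta_iw$ gives
$$J_i=V_i(z(0))+\int_0^\infty\big(w^2+2w\,\delta_i^T(P_i-K)z\big)dt .$$
If $\delta_i^T(P_i-K)=0$, then $w=0$ is optimal. The converse follows from the first variation at $w=0$.

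Next, $\int u_i^2=az_i(0)^2+\int(\dot z_i^2+a^2z_i^2)$. Hence
$$\delta_i^TP_i=a\delta_i^T+\delta_i^T\!\int_0^\infty\!\Big[(He^{-Mt})_{ii}H+(Me^{-Mt})_{ii}M+a^2(e^{-Mt})_{ii}I\Big]e^{-Mt}dt .$$
The three scalar factors have Laplace transforms $F_i$, $1-sG_i$ and $G_i$. This gives (2). ∎

**Remark 1.** No law $u_i=-k_ie_i$ is an equilibrium on any graph of Section 2.1, in line with [4, 5]. Indeed, we would have $k_i=(P_i)_{ii}>0$, so $K$ would be diagonally similar to a positive definite matrix. Then $k_iF_i(s)=1-(s-a)G_i(s)=[K(sI+M)^{-1}]_{ii}$ is strictly decreasing for $s>0$. By (2), every eigenvalue $s$ of $M$ with an eigenvector not vanishing at $i$ satisfies $F_i(s)=k_i/(1+k_i^2)$. So there is only one such eigenvalue, and $\delta_i$ is an eigenvector. This contradicts connectedness.

### 3.1 Policy Iteration for the Coupled HJB Equations

**Algorithm 1.**

- Step 1: Choose a stabilizing gain $K$.
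- Step 2 (evaluation): Compute $P_1,\dots,P_N$ on the full state $z$.
- Step 3 (improvement): Replace row $i$ of $K$ by $\delta_i^TP_i$, for all $i$ at once, and return to Step 2.

**Theorem 1.** Under Assumption 1, for every $a\in\mathbb R$ there is exactly one homogeneous equilibrium. It has the form $K^*=aI+m(H)$, where $m:(0,\infty)\to(|a|,\infty)$ is an increasing bijection. If Algorithm 1 starts from a stabilizing function of $H$, then all iterates are stabilizing and converge geometrically to $K^*$.

*Proof.* **Contraction.** Let $M$ be a function of $H$ with eigenvalues $m_l>0$. Since diagonals are constant, $G_i$ and $F_i$ equal
$$G(s)=\Big\langle\frac1{s+m_l}\Big\rangle,\qquad F(s)=\Big\langle\frac{\lambda_l}{s+m_l}\Big\rangle. \tag{3}$$
By (2), the next iterate is the function of $H$ with eigenvalues
$$(\mathcal Tm)_k=\Big\langle\frac{c_{kl}+m_km_l}{m_k+m_l}\Big\rangle,\qquad c_{kl}=a^2+\lambda_k\lambda_l>0. \tag{4}$$
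Let $\phi(x,y)=(c+xy)/(x+y)$. If $x,y\in[\mu_0,\mu_1]$ and $\mu_0^2\le c\le\mu_0\mu_1$, then
$$\phi-\mu_0=\frac{c-\mu_0^2+(x-\mu_0)(y-\mu_0)}{x+y}\ge0,\qquad \phi\le\frac c{2\mu_0}+\frac{\mu_1}2\le\mu_1 .$$
So every point of $(0,\infty)^N$ lies in a compact box $[\mu_0,\mu_1]^N$, with $\mu_0>0$, that $\mathcal T$ maps into itself.

Put $p=xy/(c+xy)$ and $p'=x/(x+y)$. The derivatives of $\log\phi$ with respect to $\log x$ and $\log y$ are $p-p'$ and $p+p'-1$. Their absolute values sum to
$$\max(|2p-1|,|2p'-1|)<1 .$$
Averaging positive terms preserves this bound. Thus $\mathcal T$ is a strict contraction of each box in Thompson's metric $\max_k|\log(m_k/\tilde m_k)|$ [12]. It has a unique positive fixed point, which attracts all positive points geometrically.

**Existence.** From now on $(m_l)$ is this fixed point, $F$ and $G$ are given by (3), and $\theta=F/G$. The fixed-point equation reads $m_k^2-a^2=\lambda_k\theta(m_k)$, so $m_k>|a|$. Since $sG(s)$ increases and $F(s)$ decreases, the function
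$$\psi(s)=\frac{s^2-a^2}{\theta(s)}=\Big(s-\frac{a^2}s\Big)\frac{sG(s)}{F(s)}$$
maps $(|a|,\infty)$ onto $(0,\infty)$ with positive derivative. Let $m=\psi^{-1}$, so that
$$m(\lambda)^2=a^2+\lambda\,\theta(m(\lambda)),\qquad m(\lambda_k)=m_k. \tag{5}$$
By Lemma 1, $aI+m(H)$ is an equilibrium.

**Uniqueness.** Since $\phi=c/(x+y)+1/(1/x+1/y)$, the map $\mathcal T$ is a holomorphic self-map of $\{\operatorname{Re}s>0\}^N$. After a Cayley transform its iterates are uniformly bounded, and on $(0,\infty)^N$ they converge to a constant. By Vitali's theorem they converge to that constant everywhere. So $\mathcal T$ has no other fixed point in this complex domain.

Let $aI+M$ be any homogeneous equilibrium, and let $\tilde F,\tilde G$ be its common functions $F_i,G_i$. The function $\tilde G=\frac1N\operatorname{tr}(sI+M)^{-1}$ has positive real part on $\operatorname{Re}s>0$. Hence $\tilde\theta=\tilde F/\tilde G$ is holomorphic there, and Lemma 1 gives
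$$M^2-a^2I=H\,\tilde\theta(M). \tag{6}$$
If $|a|$ is an eigenvalue of $M$, then (6) forces $\tilde\theta(|a|)=0$. So $h(s)=\tilde\theta(s)/(s^2-a^2)$ is holomorphic near the spectrum of $M$.

On the range $E$ of $M^2-a^2I$, equation (6) says $H^{-1}=h(M)$. Thus $M$ and $H$ preserve $E$ and commute on it. On $\mathbb C^N/E$, the matrix $M$ acts as the scalar $|a|$. Therefore $M$ and $H$ are simultaneously triangularizable.

Taking traces shows that $\tilde F,\tilde G$ have the form (3) in the diagonal entries. The diagonal of (6) then says that the eigenvalues of $M$ form a fixed point of $\mathcal T$. So they are the $m_l$, and $\tilde\theta=\theta$. Now (6) gives $H=\psi(M)$, and hence $M=m(H)$. ∎

### 3.2 Structure of the Equilibrium

Define
$$\nu(\lambda)=\big\langle(\lambda\vee\lambda_l)^{-1/2}\big\rangle,\qquad \nu_0=\big\langle\lambda_l^{-1/2}\big\rangle=\nu(\lambda_1)\ge1 .$$

**Theorem 2.** Under Assumption 1, the equilibrium of Theorem 1 has the following properties.

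(a) For $\lambda>0$, $\ a^2+\lambda_1\lambda<m(\lambda)^2\le a^2+\lambda$. For $0<\lambda\le2$,
$$\frac14\Big(|a|\vee\frac{\sqrt\lambda}{\nu(\lambda)}\Big)\le m(\lambda)\le8\Big(|a|\vee\frac{\sqrt\lambda}{\nu(\lambda)}\Big). \tag{7}$$

(b) There is a nonzero positive measure $\sigma$ on $(0,\infty)$ such that
$$m(\lambda)=|a|+\int\frac{\lambda}{\lambda+t}\,\sigma(dt). \tag{8}$$
Consequently $K^*_{ij}<0$ for all $i\ne j$.

(c) If $a=0$, there are absolute constants $c,C>0$ such that, for all $i\neq j$,
$$c\,\nu_0^{-4}\,|(H^{1/2})_{ij}|\le|K^*_{ij}|\le C\,|(H^{1/2})_{ij}| .$$

*Proof.* (a) The number $\theta(s)$ is the mean of $\lambda_l$ under weights proportional to $1/(s+m_l)$. These weights decrease as $\lambda_l$ grows, so $\lambda_1<\theta\le1$. With (5), this gives the first claim. Also $-\theta'$ is the weighted covariance of $\lambda_l$ and $1/(s+m_l)$, so $\theta$ is nondecreasing.

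Divide $(m_k^2-a^2)G(m_k)=\lambda_kF(m_k)$ by $m_k$, average over $k$, and symmetrize the double sums. The result is $1=a^2G(0)^2+F(0)^2$. Hence
$$F_0\le F(m(\lambda))\le1\quad(0<\lambda\le2),\qquad F_0=\frac1{2\sqrt{a^2+2}} .$$
Put $g(\lambda)=G(m(\lambda))$, which is decreasing. By (5), $m(\lambda\vee\lambda_l)^2\ge(\lambda\vee\lambda_l)F_0/g(\lambda)$. Therefore
$$g(\lambda)\le\big\langle1/m(\lambda\vee\lambda_l)\big\rangle\le\nu(\lambda)\sqrt{g(\lambda)/F_0}.$$
So $g\le\nu^2/F_0$, and (5) gives $m\ge F_0\sqrt\lambda/\nu$. If $|a|\le1$, then $F_0\ge1/4$. If $|a|>1$, then $\sqrt\lambda/\nu\le2<2m$. Since $m>|a|$, the lower bound in (7) follows.

For the upper bound we may assume $m(\lambda)^2\ge2a^2$. Then (5) gives $m(y)^2\le2y/g(y)$ for $\lambda\le y\le2$. Put
$$w_l=\frac1{N\,m(\lambda\vee\lambda_l)},\qquad \Sigma_l=\sum_{j\ge l}w_j .$$
Keeping only the terms $j\ge l$ in $G$ shows that $g(\lambda\vee\lambda_l)\ge\Sigma_l/2$. Thus
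$$\nu(\lambda)=\sum_lw_l\frac{m(\lambda\vee\lambda_l)}{\sqrt{\lambda\vee\lambda_l}}\le2\sum_l\frac{w_l}{\sqrt{\Sigma_l}}\le4\sqrt{\Sigma_1}.$$
Since $g(\lambda)\ge\Sigma_1/2$, we obtain $m(\lambda)^2\le4\lambda/\Sigma_1\le64\lambda/\nu(\lambda)^2$.

(b) A positive function on $(0,\infty)$ is a *complete Bernstein function* if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. We use three facts from [13, Chapters 6–7]:

- The class is closed under positive linear combinations and positive pointwise limits.
- It contains $\lambda/f(\lambda)$ whenever it contains $f$.
- Its members have the form $f(0+)+\gamma\lambda+\int\frac\lambda{\lambda+t}\sigma(dt)$, with $\gamma\ge0$ and $\sigma\ge0$.

Starting from $f_0=1$, define
$$f_{j+1}(\lambda)=\Big\langle\frac{a^2+\lambda\lambda_l+f_jm_l}{f_j+m_l}\Big\rangle=\Big\langle\lambda_l\frac\lambda{f_j+m_l}+\Big(m_l-\frac{m_l^2-a^2}{f_j+m_l}\Big)\Big\rangle .$$
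Because $m_l>|a|$, both terms on the right belong to the class when $f_j$ does. For fixed $\lambda>0$, the contraction estimate of Theorem 1 shows that $f_j(\lambda)$ converges. Its limit solves (5), so it equals $m(\lambda)$.

Thus $m$ is a complete Bernstein function. Part (a) gives $m(0+)=|a|$, $\gamma=0$ and $\sigma\ne0$, which proves (8). For $i\ne j$,
$$[H(H+tI)^{-1}]_{ij}=-\sum_{k\ge1}t(1+t)^{-k-1}(W^k)_{ij},$$
and this is negative because the graph is connected.

(c) By (8), $m(1-y)=m(1)-\sum_{k\ge1}c_ky^k$, where $c_k=\int t(1+t)^{-k-1}\sigma(dt)$ decreases in $k$. Since $m$ is concave and $m^2/\lambda=\theta(m)$ is nondecreasing, $m/(2\lambda)\le m'\le m/\lambda$. With (a), this gives
$$\frac1{8\nu_0\sqrt\lambda}\le\sum_jjc_j(1-\lambda)^{j-1}\le\frac1{\sqrt\lambda}\qquad(0<\lambda\le1).$$
Taking $\lambda=1/k$ and keeping the terms $j\le k$ gives $c_k\le2e\,k^{-3/2}$. The middle sum is then at most $4e\sqrt k+c_k\lambda^{-2}$. Taking $\lambda=(64e\nu_0)^{-2}/k$ gives $c_k\ge c\,\nu_0^{-4}k^{-3/2}$.

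The coefficients of $1-\sqrt{1-y}$ are also comparable to $k^{-3/2}$. Since $W\ge0$ entrywise, the claim follows. ∎

**Remark 2.** The cooperative optimum, which minimizes $\sum_iJ_i$, has gain $aI+(a^2I+H^2)^{1/2}$. For $a=0$ this is the one-hop law $u_i=-e_i$. For integrators, the long-range feedback in Theorem 2 is therefore caused entirely by competition.

### 3.3 Stability Analysis under DoS Attacks

We now apply $K^*$ to the perturbed agents
$$\dot z_i=az_i+f_i(t,z_i)+\alpha(t)\hat u_i(t),\qquad z_i\in\mathbb R^n .$$
Each $f_i$ is continuous and $\ell$-Lipschitz in $z_i$, with $f_i(t,0)=0$. The input $\hat u_i=-(K^*z)_i(t_k^i)$ is held between events. The first event occurs at the first attack-free instant. Later events follow a decaying threshold, as in [14]:
$$t^i_{k+1}=\inf\big\{t>t_k^i:\ \alpha(t)=1,\ \|\hat u_i+(K^*z)_i(t)\|\ge c_0e^{-\beta t}\big\},\qquad c_0,\beta>0 .$$

**Theorem 3.** Let Assumption 1 hold, and put
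$$k_1=a+m(\lambda_1)>0,\qquad T^*=1-\frac{a+\ell}{k_1}.$$
If $T<T^*$ and $\beta<\beta^*:=k_1(T^*-T)$, then for every attack of length rate $T$,
$$\max_i\|z_i(t)\|\le e^{k_1\kappa}\Big(e^{-\beta^*t}\max_i\|z_i(0)\|+\frac{c_0e^{-\beta t}}{\beta^*-\beta}\Big). \tag{9}$$
For each initial state, each agent's inter-event times have a positive lower bound independent of the attack. If $T\ge T^*$, convergence fails for some admissible $f_i$, attack and initial state.

*Proof.* Let $V=\max_i\|z_i\|$. By Theorem 2(b), $K^*$ has negative off-diagonal entries, and its row sums equal $k_1$. Evaluating the derivative at a maximizing agent gives
$$D^+V\le(a+\ell-\alpha k_1)V+c_0e^{-\beta t}.$$
By Definition 2, $\int_s^t(a+\ell-\alpha k_1)\le k_1\kappa-\beta^*(t-s)$. Gronwall's inequality proves (9) up to any first accumulation point of events.

It follows that $\|\frac d{dt}(K^*z)_i\|\le Ce^{-\beta t}$, with $C$ independent of the attack. An inter-event time $\tau$ must therefore satisfy $C\tau\ge c_0e^{-\beta\tau}$. This excludes accumulation and gives the lower bound.

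For $T\ge T^*$, take $f_i=\ell z_i$, and attack a fraction $T$ of each period of length $\kappa$. Then $\Phi(t)=\exp\int_0^t(a+\ell-\alpha k_1)\ge e^{-k_1\kappa}$. Since $K^*$ is symmetric, the mean $\bar z$ of the $z_i$ obeys $\|\dot{\bar z}-(a+\ell-\alpha k_1)\bar z\|\le c_0e^{-\beta t}$. Hence
$$\|\bar z(t)\|\ge\Phi(t)\big(\|\bar z(0)\|-c_0e^{k_1\kappa}/\beta\big),$$
which stays away from zero when $\|\bar z(0)\|$ is large. ∎

**Remark 3.** Let $a>0$ and $\ell=0$. The same proof in the Euclidean norm gives the threshold of the cooperative optimum. By Theorem 2(a),
$$T^*=\frac{m(\lambda_1)}{a+m(\lambda_1)}>T^*_{\rm coop}=\frac{\sqrt{a^2+\lambda_1^2}}{a+\sqrt{a^2+\lambda_1^2}}>\frac12 .$$
In the range $\lambda_1\ll a\ll\sqrt{\lambda_1}/\nu_0$, estimate (7) gives $T^*\to1$, while $T^*_{\rm coop}\to1/2$.

## 4 Approximate Solutions of the Coupled HJB Equations

### 4.1 Approximation by Local Laws

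The *relative regret* of a stabilizing gain measures how much the agents can save by deviating:
$$\varepsilon(K)=\sup_{z(0)\ne0}\frac{\sum_i\big(J_i-\inf_wJ_i\big)}{\sum_iJ_i}.$$

Consider the nearest-neighbor torus $\mathbb Z_L^D$, with $D\ge2$, $L\ge3$ and uniform pinning $\lambda_1\le1/2$. Its eigenvalues are comparable to $\lambda_1+|\xi|^2/L^2$, for integer $\xi\in(-L/2,L/2]^D$. Summing over $\xi$ gives
$$\nu_0\asymp1+\frac1{N\sqrt{\lambda_1}}. \tag{10}$$
An *$r$-hop law* is a symmetric, translation-invariant, stabilizing gain with $K_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$.

**Theorem 4.** On this torus, let $a=0$ and $N^{-2}\le\lambda_1\le1/2$. There are $c,C>0$, depending only on $D$, such that for every integer $r\ge1$:

(a) some $r$-hop law has $\varepsilon(K)\le Cr^{-2}$;

(b) if $L$ and $1/\lambda_1$ are large enough in terms of $r$ and $D$, every $r$-hop law has $\varepsilon(K)\ge cr^{-2}$.

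*Proof.* By (10), $\nu_0$ is bounded. An $r$-hop law shares an orthonormal eigenbasis $v_l$ with $H$. Let $k_l>0$ be its eigenvalues. Define $F,G$ by (3) with $k_l$ in place of $m_l$, and put $S(s)=sG(s)$.

**A formula for the regret.** A deviation $w$ changes $(u_i,e_i)$ through the transfer functions $(S,F)$. On the imaginary axis, $|S|^2+|F|^2$ is positive and tends to $1$ at infinity. Let $\Delta$ be its spectral factor: $|\Delta|^2=|S|^2+|F|^2$ on the axis, $\Delta(\infty)=1$, and $\Delta^{\pm1}$ are bounded and holomorphic on $\operatorname{Re}s>0$.

For $z(0)=\sum_l\zeta_lv_l$, the deviation changes $J_i$ by
$$2\sum_l\zeta_l(v_l)_i\big(\lambda_lF(k_l)-k_lS(k_l)\big)\hat w(k_l)+\|\Delta\hat w\|_{H^2}^2,$$
where $\hat w$ is the Laplace transform of $w$. Minimize over $\Delta\hat w\in H^2$ and sum over $i$. Orthogonality of the $v_l$ removes the cross terms. Since $\sum_iJ_i=\sum_l\zeta_l^2(\lambda_l^2+k_l^2)/(2k_l)$, we obtain
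$$\varepsilon(K)=\max_l\frac{\big(\lambda_lF(k_l)-k_lS(k_l)\big)^2}{(\lambda_l^2+k_l^2)\,\Delta(k_l)^2}. \tag{11}$$

Both $S$ and $F$ have nonnegative real part on $\operatorname{Re}s\ge0$. So $|\sqrt S+\sqrt F|^2\ge|S|+|F|$ there, and this is bounded away from zero. The maximum principle, applied to $F/\Delta$ and $\Delta/(\sqrt S+\sqrt F)^2$, gives
$$F(s)\le\Delta(s)\le2\big(S(s)+F(s)\big)\qquad(s>0). \tag{12}$$

**Proof of (a).** Since $m'\le\lambda^{-1/2}$, the function $\vartheta\mapsto m(1-\cos\vartheta)$ is $\sqrt2$-Lipschitz. By Jackson's theorem it lies within $C_0/r$ of a cosine polynomial of degree at most $r$, with $C_0$ absolute. Adding $2C_0/r$ gives a polynomial in $H$ of degree at most $r$ whose eigenvalues satisfy
$$m_l<k_l\le m_l+3C_0/r .$$
It is an $r$-hop law, and
$$0\le\frac1{m_j+m_l}-\frac1{k_j+k_l}\le\frac{6C_0}{rk_j}\cdot\frac1{m_j+m_l}.$$
Let $F_*,G_*$ belong to the equilibrium. Then $\lambda_jF_*(m_j)=m_j^2G_*(m_j)$, and $G_*(0)\le4\nu_0^2$ by (7). Hence
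$$|\lambda_jF(k_j)-k_j^2G(k_j)|\le\Big(\frac{12C_0m_j^2}{rk_j}+k_j^2-m_j^2\Big)G_*(0)\le\frac{Ck_j}r .$$
The $k_l$ are bounded, so $\Delta(k_j)\ge F(k_j)$ is bounded below. Now (11) gives (a).

**Proof of (b).** Suppose that $2\sqrt{\varepsilon(K)}\le\tau/r$, where $\tau\le1/90$ is a small constant to be chosen. By (11) and (12), every pair $(\lambda,k)=(\lambda_l,k_l)$ satisfies
$$\Big|\frac\lambda{\lambda+k}-\frac{S(k)}{S(k)+F(k)}\Big|\le\frac\tau r. \tag{13}$$
Since $F\le2G$, the second fraction is at least $k/(k+2)$. As $\lambda\le2$, it follows that $k\le4$. Then $k/6\le\lambda/k+\tau/r$, so
$$k\le6\big(\sqrt\lambda+\tau/r\big). \tag{14}$$
Now $F(k)\ge1/8$ and $S(k)\le1$, so the second fraction is at most $\min(8/9,\,8S(k))$. Thus (13) gives first $\lambda\le9k$, and then
$$\lambda\le10k\big(8S(k)+\tau/r\big). \tag{15}$$

At the Fourier frequencies $(\vartheta,\dots,\vartheta)$ we have $\lambda=1-(1-\lambda_1)\cos\vartheta$ and $k=p(\lambda)$, for a polynomial $p$ of degree at most $r$. These values of $\lambda$ become dense in $[0,1]$ as $L,1/\lambda_1\to\infty$. Since $0<k\le4$, the coefficients of $p$ stay bounded for fixed $r$. So (14) eventually gives $|p(\lambda)|\le7(\sqrt\lambda+\tau/r)$ on all of $[0,1]$.

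Let $\chi(y)=y+\sqrt{y^2-1}$, with the branch $|\chi|\ge1$. The maximum principle on $\mathbb C\setminus[-1,1]$ gives $|p(y^2)|\le14|\chi(y)|^{2r}$. Hence
$$\frac{p(y^2)}{\chi(y)^{2r}\,(y+\mathrm i/r)}$$
is bounded in the upper half-plane, and has modulus at most $14$ on the real line. It therefore has modulus at most $14$ throughout that half-plane. Since $|\chi(y)|\le e^{|y|}$, we get $|p|\le28e^2/r$ on the disc $|\lambda|\le r^{-2}$. Schwarz's lemma yields
$$p(\lambda)\le7\tau/r+56e^2r\lambda\qquad(0\le\lambda\le r^{-2}).$$

Choose such a frequency with $\tau/(2r^2)\le\lambda\le\tau/r^2$. There $k\le s_0:=C_1\tau/r$, where $C_1=7+56e^2$. For small $\tau$, (15) and the monotonicity of $S$ give
$$S(s_0)\ge c_1/r\ge\tau/r,$$
with $c_1>0$ absolute.

For every $l$, put $s_l=k_l\vee s_0$. Then (15) gives $\lambda_l\le90s_lS(s_l)\le90s_l^2G(s_0)$. Consequently
$$G(s_0)\le\langle1/s_l\rangle\le\nu_0\sqrt{90\,G(s_0)},$$
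so $G(s_0)\le90\nu_0^2$. But then $c_1/r\le s_0G(s_0)\le90\nu_0^2C_1\tau/r$. This is false once $\tau$ is small enough in terms of $D$. ∎

**Remark 4.** Within this class of laws, relative regret $\varepsilon$ uniformly over these tori requires a communication radius of order $\varepsilon^{-1/2}$. Better training of a critic with a fixed field of view cannot remove this error.

### 4.2 Networks without Symmetry

We now drop Assumption 1, so most followers may be unpinned. Replacing $z_i,u_i$ by $\sqrt{d_i+b_i}\,z_i,\ \sqrt{d_i+b_i}\,u_i$ multiplies each $J_i$ by a constant and makes $W$ and $H$ symmetric. We work in these coordinates and put
$$\Lambda=(a^2I+H)^{1/2},\qquad \eta=\max_i\,(W^2H^{-3/2})_{ii}=\max_i\sum_{k\ge0}\binom{k+1/2}{k}(W^{k+2})_{ii}.$$
Thus $\eta$ is a weighted count of the returns of a random walk that stops at the leader.

**Theorem 5.** For any graph of Section 2.1 with $\eta\le1/100$, and any $a\in\mathbb R$, there is an equilibrium $aI+M$ such that, in the spectral norm,
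$$\big\|\Lambda^{1/2}(M-\Lambda)\Lambda^{-3/2}\big\|\le2\sqrt\eta. \tag{16}$$
The least real part of an eigenvalue of $M$ lies between $(1-2\sqrt\eta)\sqrt{a^2+\lambda_1}$ and $(1+2\sqrt\eta)\sqrt{a^2+\lambda_1}$.

*Proof.* Put $\rho=2\sqrt\eta$ and $\omega=\sqrt{a^2+1}$. Let $\mathcal M$ be the compact convex set of real matrices satisfying (16). We have $\Lambda^2=\omega^2I-W\le2\omega^2I$, with $W\ge0$ entrywise and $W_{ii}=0$. Jensen's inequality and comparison of power series give
$$\Lambda_{ii}\le\omega,\qquad(\Lambda^{-1})_{ii}\le\frac{1+\eta}\omega,\qquad\|\Lambda^{-3/2}W\delta_i\|^2\le\frac\eta{\omega^3}. \tag{17}$$

**The neighbors' reaction is small.** Take $M\in\mathcal M$, let $\mathcal E$ be the matrix in (16), and let $\operatorname{Re}s\ge0$. The matrix
$$\Lambda^{1/2}(sI+M)\Lambda^{-3/2}=s\Lambda^{-1}+I+\mathcal E \tag{18}$$
is invertible, so $aI+M$ is stabilizing. The vector $y=\Lambda^{3/2}(sI+M)^{-1}\delta_i$ satisfies $(s\Lambda^{-1}+I)y=\Lambda^{1/2}\delta_i-\mathcal Ey$. Hence
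$$\|y\|\le\|(s\Lambda^{-1}+I)y\|\le\frac{\sqrt\omega}{1-\rho},\qquad|s+\omega|\,\|y\|\le\frac{\sqrt2\,\omega^{3/2}}{1-\rho}.$$
Moreover,
$$G_i-F_i=\delta_i^TW\Lambda^{-3/2}y,$$
$$1-(s+\omega)G_i=\delta_i^T\big[\Lambda^{-1/2}\mathcal E-W(\Lambda+\omega I)^{-1}\Lambda^{-3/2}\big]y .$$
By (17), $G_i$ has no zero in $\operatorname{Re}s\ge0$, and $g_i=1-F_i/G_i$ satisfies there
$$|g_i(s)|\le\frac{\sqrt{2\eta}}{1-\rho-\sqrt\eta-\rho\sqrt{1+\eta}}\le\bar g:=2.85\sqrt\eta .$$
The real rational function $g_i$ vanishes at infinity. It is therefore the Laplace transform of an exponentially decaying function $\gamma_i$.

**A self-map of $\mathcal M$.** Define $(\Gamma v)_i(t)=\int_0^\infty\gamma_i(\tau)v_i(t+\tau)\,d\tau$. By Plancherel's theorem, $\|\Gamma\|\le\bar g$ on $L^2(0,\infty)$. Consider the problem
$$-\ddot z+\Lambda^2z=\Gamma Hz,\qquad z(0)=z^0,\qquad z,\ddot z\in L^2(0,\infty). \tag{19}$$
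Let $\mathcal D$ be the inverse of $-\partial_t^2+\Lambda^2$ with zero boundary value. Then (19) reads $z=e^{-\Lambda t}z^0+\mathcal D\Gamma Hz$. Since $\|H\mathcal D\|\le1$, it has a unique solution, and
$$\|Hz\|_{L^2}\le\frac{\|\Lambda^{3/2}z^0\|}{\sqrt2\,(1-\bar g)}.$$
Forward shifts of solutions are solutions. By uniqueness, $z(t)=e^{-\tilde Mt}z^0$ for a real matrix $\tilde M$.

Multiplying (19) by $e^{-\Lambda t}$ and integrating gives
$$(\Lambda-\tilde M)z^0=\int_0^\infty e^{-\Lambda t}\,\Gamma Hz\,dt .$$
By the Cauchy–Schwarz inequality,
$$\|\Lambda^{1/2}(\tilde M-\Lambda)\Lambda^{-3/2}\|\le\frac{\bar g}{2(1-\bar g)}\le2\sqrt\eta .$$
The $g_i$ depend continuously on $M$ in the supremum norm. So $M\mapsto\tilde M$ is a continuous self-map of $\mathcal M$, and Brouwer's theorem provides a fixed point.

At a fixed point, (19) at $t=0$ says $\delta_i^T(M^2-a^2I)=\delta_i^TH\,(1-g_i)(M)$. Multiplying by $G_i(M)$ shows that (2) vanishes.

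**The rate.** By (18), every eigenvalue $\zeta$ of $M$ satisfies $|\zeta-\mu|\le\rho\mu$ for some eigenvalue $\mu$ of $\Lambda$. This gives the lower bound.

For real $s>0$, the least eigenvalue of $\operatorname{diag}(1-g_i(s))H$ lies between $(1-\bar g)\lambda_1$ and $(1+\bar g)\lambda_1$. By continuity it equals $s^2-a^2$ for some $s>0$. If $v$ is a corresponding eigenvector, then $e^{-st}v$ solves (19). So $s$ is an eigenvalue of $M$, and $s^2\le a^2+(1+\bar g)\lambda_1$. This gives the upper bound. ∎

## 5 Examples

Let $a=0$. The cooperative optimum then converges at rate $\lambda_1$. Under Assumption 1, the equilibrium converges at rate $m(\lambda_1)\asymp\sqrt{\lambda_1}/\nu_0$.

**Tori.** For $D\ge2$ and $\lambda_1\le1/2$, (10) gives the rate $\min(\sqrt{\lambda_1},\,N\lambda_1)$ up to constants. If also $\lambda_1\ge N^{-2}$, Theorem 2(c) gives $|K^*_{ij}|\asymp\sum_kk^{-3/2}(W^k)_{ij}$. The standard Gaussian estimates for simple random walk then yield
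$$|K^*_{ij}|\asymp\operatorname{dist}(i,j)^{-D-1}\qquad\text{for }1\le\operatorname{dist}(i,j)\le\lambda_1^{-1/2}.$$

**Rings.** For $N^{-2}\le\lambda_1\le1/2$ we have $\nu_0\asymp\log(1/\lambda_1)$. The rate is therefore of order $\sqrt{\lambda_1}/\log(1/\lambda_1)$, so the factor $\nu$ in (7) cannot be omitted.

**Expanders with arbitrary pinning.** Take a $d$-regular follower graph with unit weights and $d\ge300$, whose nontrivial normalized adjacency eigenvalues have modulus at most $1/2$. For $k\ge2$,
$$(W^k)_{ii}\le\min\big(N^{-1}+2^{2-k}/d,\ (1-\lambda_1)^k\big).$$
For any pinning pattern with $\lambda_1\ge N^{-1/2}$, this gives $\eta\le2^{3/2}/d+o(1)$ as $N\to\infty$. Theorem 5 applies for large $N$, and gives an equilibrium with rate within $20\%$ of $\sqrt{\lambda_1}$.

## 6 Conclusion

For first-order linear agents on uniformly pinned vertex-transitive networks, the graphical formation game has a unique stabilizing homogeneous linear equilibrium, and PI computes it. This equilibrium couples every pair of agents. For unstable agents it tolerates a larger DoS length rate than the cooperative optimum. For integrators on the tori of Theorem 4, restricting the feedback to $r$ hops costs a relative regret of order $r^{-2}$.

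The results do not exclude nonlinear or symmetry-breaking equilibria. Graphs that satisfy neither Assumption 1 nor the return condition of Theorem 5 remain open, as do higher-order agents and penalties on neighbors' inputs.
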